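# TopK with Error Feedback Can Take Exponential Time to Escape Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** With error feedback, SGD reaches a first-order stationary point at a dimension-free rate under every contractive compressor. We show that this guarantee does not extend to second-order stationary points (SOSP), even for TopK. We construct a smooth function of one linear form, with additive gradient noise taking six values, on which perturbed TopK SGD stays next to a global maximum for $\exp(\varepsilon^{-\Omega(1)})$ iterations. RandomK, with identical parameters, finds an $\varepsilon$-SOSP in $\tilde O(\varepsilon^{-4})$ iterations. We also determine the worst-case cost of compression. For $\mu$-compressors in dimension $d$, the compression term in the iteration complexity is $\tilde\Theta\big(\frac{(1-\mu)d}{\mu\varepsilon^2}\big)$, and a Lipschitz compressor attains it. For linear compressors the term is $\tilde O\big(\frac1{\mu\varepsilon^2}\big)$, as in the first-order theory. These results answer three questions of Avdiukhin and Yaroslavtsev (2021).

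## 1 Introduction

Distributed training spends much of its time transmitting gradients, so workers often send only a compressed version. The standard way to correct the resulting bias is *error feedback*: the part that was not sent is stored in a buffer and added to the next gradient (Seide et al., 2014; Stich et al., 2018). The first-order theory of this method needs just one property of the compressor, namely that it loses at most a $1-\mu$ fraction of the squared norm. By this measure TopK, which sends the $k$ largest coordinates, is at least as good as RandomK, which sends $k$ random ones, on every input.

A small gradient does not exclude a saddle point or a maximum. Uncompressed SGD escapes such points once isotropic noise is added, and for Lipschitz stochastic gradients the dimension enters its running time only through logarithms (Jin et al., 2021). Avdiukhin and Yaroslavtsev (2021) extended this result to error feedback. Their bound retains the logarithmic dependence for linear compressors such as RandomK. For other compressors, including TopK, it contains a factor $d$ and requires occasional resets of the buffer.

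They asked whether a general compressor can really be worse than no compression, whether linearity can be relaxed to Lipschitz continuity, and whether an extra factor $\varepsilon^{-1/2}$ in their bounds is necessary. The answers are yes, no and no. Our main result is that the failure occurs for TopK itself: error feedback can turn a strict saddle into a long-lived attractor, despite the injected noise.

### 1.1 Related Work

**Escaping from saddle points.** Randomly initialized gradient descent almost surely avoids strict saddles (Lee et al., 2016), but may need exponential time (Du et al., 2017). Isotropic perturbations give polynomial time (Ge et al., 2015; Jin et al., 2021). Known trapping mechanisms include an adversary who biases the gradient (Yin et al., 2019) and multiplicative noise that vanishes at the critical point (Ziyin et al., 2022). Our TopK example has an unbiased oracle with state-independent noise, and it tolerates the perturbations.

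**Compressed SGD.** Without error feedback, biased compression can diverge (Karimireddy et al., 2019; Beznosikov et al., 2020). With it, $O\big(\frac1{\varepsilon^4}+\frac1{\mu\varepsilon^2}\big)$ iterations suffice for a gradient of norm $\varepsilon$ (Stich and Karimireddy, 2019). The closest work to ours is Avdiukhin and Yaroslavtsev (2021), whose bounds appear in Table 1. Chen et al. (2023) obtain second-order guarantees for heterogeneous workers using Power-EF, a different recursion that applies the compressor many times per iteration. Our lower bounds concern standard error feedback and do not apply to such methods.

**Sources of the techniques.** Our upper bound uses the coupling of Jin et al. (2021), its adaptation to corrected iterates by Avdiukhin and Yaroslavtsev (2021), and the buffer estimate of Stich and Karimireddy (2019). The lower bounds borrow two ideas from control theory: separating measurement from actuation in time (Insperger, 2006), and stabilizing a system with a controller that is itself unstable (Pyragas, 2001).

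### 1.2 Our Contributions

**Theorem 1.1 (Informal, Theorem 3.2 and Corollary 3.3).** *Let $d=\varepsilon^{-5}$ and $k=d\varepsilon^{3/4}$. Use the step size and perturbation with which RandomK finds an $\varepsilon$-SOSP in $\tilde O(\varepsilon^{-4})$ iterations. There is a smooth objective with additive noise on which TopK stays within distance $\tilde O(\varepsilon^2)$ of the set of global maxima for $\exp(\varepsilon^{-\Omega(1)})$ iterations.*

More generally, when the perturbation is comparable to the gradient noise, the trap exists for step sizes down to $\tilde O(1/\sqrt d)$. It survives frequent resets of the buffer.

**Theorem 1.2 (Informal, Theorem 3.1 and Corollary 3.6).** *Suppose the stochastic gradient is Lipschitz. With any $\mu$-compressor and no resets, error feedback finds an $\varepsilon$-SOSP in $\tilde O\big(\frac1{\varepsilon^4}+\frac{(1-\mu)d}{\mu\varepsilon^2}\big)$ iterations. The second term is optimal for this algorithm, even with exact gradients and a Lipschitz compressor. For linear compressors it can be replaced by $\frac1{\mu\varepsilon^2}$.*

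Section 3.3 explains the ideas, and Appendices A–C contain the proofs.

## 2 Preliminaries

**Function Properties.** We minimize $f:\mathbb R^d\to\mathbb R$ under the following assumptions.

**Assumption A.** The range of $f$ has length at most $f_{\max}$, the gradient is $L$-Lipschitz, and the Hessian is $\rho$-Lipschitz.

**Assumption B.** The oracle satisfies $\mathbb E\nabla F(x,\theta)=\nabla f(x)$ and $\mathbb E\|\nabla F(x,\theta)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption C (Optional).** Every map $\nabla F(\cdot,\theta)$ is $\ell$-Lipschitz.

Put $\alpha=1$ if Assumption C holds, and $\alpha=d$ otherwise.

Our examples use a fixed even function $\varphi$ with $\varphi(0)=\varphi'(0)=0$. On $[0,\infty)$, its second derivative interpolates linearly between the points $(0,-1)$, $(1,-1)$, $(3,1)$, $(3.5,1)$, $(4.5,0)$, and is zero afterwards. Thus $\varphi$ is bounded, has its global maximum at $0$, and equals $-z^2/2$ on $[-1,1]$. For a unit vector $v$, the function $\varphi(\langle v,x\rangle)$ satisfies Assumption A with $L=\rho=1$ and $f_{\max}=O(1)$.

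**Gradient Compression.** A possibly random map $\mathcal C$ is a *$\mu$-compressor* if $\mathbb E\|x-\mathcal C(x)\|^2\le(1-\mu)\|x\|^2$ for all $x$. It is *linear* if each of its realizations is a linear map.

TopK keeps $k$ coordinates of largest absolute value, with arbitrary tie-breaking. RandomK keeps a uniformly random set of $k$ coordinates. Both have $\mu=k/d$, and RandomK is linear.

**Stationary Points.** A point $x$ is an *$\varepsilon$-SOSP* if $\|\nabla f(x)\|\le\varepsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\varepsilon}$. We assume $\sqrt{\rho\varepsilon}\le L$, since otherwise the second condition always holds. The notation $\tilde O$ hides logarithms and polynomial dependence on $L,\rho,f_{\max},\sigma,\ell$.

## 3 Algorithm and Analysis

**Algorithm.** We study perturbed SGD with error feedback, with step size $\eta$ and perturbation size $r$.

> **Algorithm 1.** Start from $x_0$ and $e_0=0$. For $t=0,1,\dots$, draw $\xi_t\sim\mathcal N(0,\frac{r^2}dI)$, the sample $\theta_t$ and the compressor's randomness independently, and set
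> $$G_t=e_t+\nabla F(x_t,\theta_t)+\xi_t,\qquad x_{t+1}=x_t-\eta\,\mathcal C(G_t),\qquad e_{t+1}=G_t-\mathcal C(G_t).$$

Write $\zeta_t=\nabla F(x_t,\theta_t)-\nabla f(x_t)$ and $\chi^2=\sigma^2+r^2$. The *corrected iterates* $y_t=x_t-\eta e_t$ satisfy
$$y_{t+1}=y_t-\eta\big(\nabla f(x_t)+\zeta_t+\xi_t\big).\tag{1}$$
A *reset* replaces $(x_t,e_t)$ by $(y_t,0)$. There are no resets unless we say otherwise.

### 3.1 Convergence to an $\varepsilon$-SOSP

**Theorem 3.1.** *Let Assumptions A and B hold, and let $\mathcal C$ be a $\mu$-compressor. Put $\iota=C_1\log\frac{2dL^2}{\rho\varepsilon}$ for a large absolute constant $C_1$. Choose*
$$\eta\le\iota^{-7}\min\left\{\frac{\varepsilon^2}{L\alpha\sigma^2},\ \frac{\sqrt{\rho\varepsilon}}{\ell^2},\ \frac\mu L,\ \frac{\mu}{(1-\mu)Ld}\right\},\qquad r^2=\frac{\varepsilon^2}{\iota^6L\eta}.$$
*The second entry is omitted if Assumption C is not made, and the fourth is omitted if $\mathcal C$ is linear. If*
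$$T\ge\max\left\{\frac{\iota^6f_{\max}}{\eta\varepsilon^2},\ \frac{2\iota}{\eta\sqrt{\rho\varepsilon}}\right\},$$
*then a uniformly random point among $x_0,\dots,x_{T-1}$ is an $\varepsilon$-SOSP with probability at least $0.99$.*

*In particular, $\tilde O\big(\frac\alpha{\varepsilon^4}+\frac{(1-\mu)d}{\mu\varepsilon^2}\big)$ iterations suffice in general, and $\tilde O\big(\frac\alpha{\varepsilon^4}+\frac1{\mu\varepsilon^2}\big)$ suffice for linear compressors.*

### 3.2 Trapping at a Saddle Point

The following theorem is our main result.

**Theorem 3.2 (TopK).** *Let $d,T\ge2$, $0<\sigma\le1$ and $r\ge0$. Put $\Lambda=\lceil C_0\log(dT)\rceil$ for a large absolute constant $C_0$. Suppose that*
$$d^{1/4}\le k\le\frac d{\Lambda^2},\qquad \frac{\Lambda^{23}}{\sqrt d}\cdot\frac{\chi^3}{\sigma^3}\le\eta\le\frac1{\Lambda^{23}}\cdot\frac{\sigma^2}{\chi^2}.\tag{2}$$
*Then there are a unit vector $v$ and a centered random vector $\zeta$, taking at most six values, with $\mathbb E\|\zeta\|^2\le\sigma^2$ and $\|\zeta\|\le\Lambda^5\chi$, for which the following holds.*

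*Run Algorithm 1 with TopK on $f(x)=\varphi(\langle v,x\rangle)$ and $\nabla F=\nabla f+\zeta$. Start from any $x_0$ with $|\langle v,x_0\rangle|\le\eta\sigma^3/(\chi^2\Lambda^{19})$. With probability at least $1-1/(dT)$,*
$$|\langle v,x_t\rangle|\le\eta\sigma\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x_t))=-1\qquad\text{for all }t\le T.$$
*This remains true under arbitrary resets spaced at least $\Lambda^{14}\chi^2/\sigma^2$ steps apart.*

By (2), the slab of admissible starting points has half-width at least $\Lambda^4\chi/\sqrt d$. It therefore contains a random initialization $x_0\sim\mathcal N(0,\frac{\chi^2}dI)$ with high probability.

**Corollary 3.3.** *Let $\varepsilon$ be small, $\sigma=1$, $d=\lceil\varepsilon^{-5}\rceil$ and $k=\lfloor d\varepsilon^{3/4}\rfloor$. Take $\eta=\tilde\Theta(\varepsilon^2)$ and $r=\tilde\Theta(1)$ as in Theorem 3.1 for linear compressors. There is an instance satisfying Assumptions A–C on which RandomK finds an $\varepsilon$-SOSP in $\tilde O(\varepsilon^{-4})$ iterations, while TopK, with high probability, visits none in $\exp(\varepsilon^{-1/50})$ iterations.*

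Retuning does not remove the dependence on the dimension. The next corollary assumes only $\eta\chi^2\le\varepsilon$, whereas the first-order analysis already asks for $\eta\chi^2=O(\varepsilon^2)$.

**Corollary 3.4.** *Let $\varepsilon$ be small, $\sigma=1$, $d\le\varepsilon^{-O(1)}$ and $d^{1/4}\le k\le d\varepsilon^{3/4}$. For all $\eta,r$ with $\eta\chi^2\le\varepsilon$, there is an instance satisfying Assumptions A–C on which TopK needs $\Omega(d^{1/5}/\varepsilon^2)$ iterations to visit an $\varepsilon$-SOSP, with probability at least $0.9$. If $r=\tilde O(1)$, the bound is $\tilde\Omega(\sqrt d/\varepsilon^2)$.*

Over all compressors, the step-size restriction in Theorem 3.1 is sharp up to logarithms.

**Theorem 3.5 (Lipschitz compressor).** *There is an absolute constant $c>0$ with the following property. Let $d\ge4$, $0<\mu<1$, $\eta\le c$ and $\eta r^2\le1$. There is a deterministic $4$-Lipschitz $\mu$-compressor such that Algorithm 1, run on $f(x)=\varphi(x_1)$ from the origin with exact gradients, satisfies*
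$$\Pr\big[|x_{t,1}|\le1\text{ for all }t\le T\big]\ge1-7(T+1)\exp\left(-\frac{c(1-\mu)d\eta}{\mu+\eta}\right).$$

**Corollary 3.6.** *There are absolute constants $c,C>0$ with the following property. Suppose $\varepsilon\le1/2$, $\eta\le c$, $\eta r^2\le1$, $(1-\mu)d\ge C\log(dT)$ and*
$$2\le T\le\frac{c(1-\mu)d}{\mu\varepsilon^2\log(dT)}.$$
*Then, for some $4$-Lipschitz $\mu$-compressor and some objective with $L=\rho=1$, $f_{\max}=O(1)$ and exact gradients, none of $x_0,\dots,x_T$ is an $\varepsilon$-SOSP, with probability at least $0.9$.*

**Table 1.** Iterations to reach an $\varepsilon$-SOSP for $\mu\le1/2$, up to logarithms. Every upper bound has an additional term $\alpha/\varepsilon^4$.

| Compressor | Avdiukhin and Yaroslavtsev (2021) | Our upper bound | Our lower bound |
|---|---|---|---|
| Linear | $\frac1{\mu\varepsilon^3}+\frac1{\mu^2\varepsilon^{2.5}}$ | $\frac1{\mu\varepsilon^2}$ | – |
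| General or Lipschitz | $\frac1{\mu\varepsilon^3}+\frac d{\mu^2\varepsilon^{2.5}}$, with resets | $\frac d{\mu\varepsilon^2}$ | $\frac d{\mu\varepsilon^2}$ |
| TopK | as for general | $\frac d{\mu\varepsilon^2}$ | $\frac{d^{1/5}}{\varepsilon^2}$, and $\frac{\sqrt d}{\varepsilon^2}$ if $r=\tilde O(1)$ |

### 3.3 Proof Sketch

**The buffer as a control input.** Let $v$ be a direction of curvature $-\gamma$ of a quadratic, and put $z_t=\langle v,y_t\rangle$. If the oracle noise is orthogonal to $v$, then (1) gives
$$z_{t+1}=(1+\eta\gamma)z_t+\eta^2\gamma\langle v,e_t\rangle-\eta\langle v,\xi_t\rangle.\tag{3}$$
Within one escape time, the perturbation displaces $z_t$ by about $r\sqrt{\eta/(\gamma d)}$. The buffer can shift the point at which gradients are evaluated by about $\eta r\sqrt{(1-\mu)/\mu}$, possibly all along $v$. These scales meet at $\eta\approx\frac{\mu}{(1-\mu)\gamma d}$. Below this value we prove escape by a coupling. Above it, a compressor can use two buffer coordinates as the state of a stabilizing controller.

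**Making TopK a controller.** For TopK we cannot design the compressor, only the noise. We need a tiny value of $z_t$ to change the buffer in many coordinates at once. The mechanism is the fixed budget: whenever one coordinate is sent early, another must wait.

Most of the time, the noise adds a constant drift to a set of special coordinates. Occasionally it produces a *burst*, which occupies most of the $k$ slots for $O(\log d)$ steps. During a burst, the special coordinates are sent periodically, with periods $2$, $3$ and $5$.

At the first step, two coordinates compete for one slot, and the sign of $z_t$ decides the winner. Delaying a periodic coordinate also delays its later transmissions, and each of these displaces another coordinate. We arrange the periods so that the number of displaced coordinates doubles every seven steps. The final group is large enough to push $z_t$ toward zero through (3).

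## 4 Conclusion

The compression factor governs the first-order guarantees of error feedback, but it does not determine whether saddle points remain unstable. RandomK and TopK have the same factor and can have exponentially different escape times.

Our TopK instance is tailored to the algorithm's parameters and has large polylogarithmic overheads. It rules out a dimension-free theorem under the standard assumptions, and it does not show that trapping is common in training.

The exact worst case for TopK remains open: we prove trapping for step sizes down to roughly $1/\sqrt d$ and escape below roughly $\mu/d$. It would also be interesting to know whether sign and low-rank compressors admit similar traps.

## References

- D. Avdiukhin and G. Yaroslavtsev. Escaping saddle points with compressed SGD. arXiv:2105.10090, 2021.
- A. Beznosikov, S. Horváth, P. Richtárik and M. Safaryan. On biased compression for distributed learning. arXiv:2002.12410, 2020.
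- S. Chen, Z. Li and Y. Chi. Escaping saddle points in heterogeneous federated learning via distributed SGD with communication compression. arXiv:2310.19059, 2023.
- S. Du, C. Jin, J. Lee, M. Jordan, A. Singh and B. Póczos. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.
- R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. COLT, 2015.
- T. Insperger. Act-and-wait concept for continuous-time control systems with feedback delay. IEEE Transactions on Control Systems Technology, 2006.
- C. Jin, P. Netrapalli, R. Ge, S. Kakade and M. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. Journal of the ACM, 2021.
- S. P. Karimireddy, Q. Rebjock, S. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
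- J. Lee, M. Simchowitz, M. Jordan and B. Recht. Gradient descent only converges to minimizers. COLT, 2016.
- K. Pyragas. Control of chaos via an unstable delayed feedback controller. Physical Review Letters, 2001.
- F. Seide, H. Fu, J. Droppo, G. Li and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.
- S. Stich, J.-B. Cordonnier and M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.
- S. Stich and S. P. Karimireddy. The error-feedback framework: better rates for SGD with delayed gradients and compressed updates. arXiv:1909.05350, 2019.
- D. Yin, Y. Chen, K. Ramchandran and P. Bartlett. Defending against saddle point attack in Byzantine-robust distributed learning. ICML, 2019.
- L. Ziyin, B. Li, J. Simon and M. Ueda. SGD can converge to local maxima. ICLR, 2022.

## Appendix A. Convergence to an $\varepsilon$-SOSP

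We use the parameters of Theorem 3.1 and put
$$\omega=\frac{1-\mu}\mu,\qquad\gamma_0=\sqrt{\rho\varepsilon},\qquad\mathcal I=\Big\lceil\frac\iota{\eta\gamma_0}\Big\rceil,\qquad R^2=\frac{\varepsilon}{\rho\iota^3},\qquad N=T+\mathcal I\le2T.$$
The choice of $\eta$ gives $r^2\ge\iota\alpha\sigma^2$, so $\chi^2\le2r^2$. In this appendix, $O(\cdot)$ hides only absolute constants that do not depend on $C_1$.

### A.1 Descent and Compression Error

The first lemma follows the argument of Stich and Karimireddy (2019).

**Lemma A.1.** *We have $\frac1N\sum_{t<N}\mathbb E\|\nabla f(x_t)\|^2\le7L\eta r^2$ and $\frac1N\sum_{t<N}\mathbb E\|e_t\|^2\le11\omega r^2$.*

**Proof.** The noise is centered given the past. Hence, by Young's inequality,
$$\mathbb E\|e_{t+1}\|^2\le(1-\mu)\big(\mathbb E\|e_t+\nabla f(x_t)\|^2+\chi^2\big)\le\Big(1-\frac\mu2\Big)\mathbb E\|e_t\|^2+(1-\mu)\Big(\frac3\mu\mathbb E\|\nabla f(x_t)\|^2+\chi^2\Big).$$
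Let $\bar g$ and $\bar e$ be the two averages in the statement. Summing over $t$ gives $\bar e\le2\omega(3\bar g/\mu+\chi^2)$.

Smoothness gives $\langle\nabla f(y_t),\nabla f(x_t)\rangle\ge\frac12\|\nabla f(x_t)\|^2-\frac12L^2\eta^2\|e_t\|^2$. Applying the quadratic upper bound for $f$ along (1) and summing,
$$\frac{1-L\eta}2\,\bar g\le\frac{f_{\max}}{\eta N}+\frac{L\eta\chi^2}2+\frac{L^2\eta^2}2\,\bar e.$$
Since $L\eta\le\mu/6$, these inequalities imply $\bar g\le\frac{3f_{\max}}{\eta N}+2L\eta\chi^2\le7L\eta r^2$. Substituting back gives $\bar e\le11\omega r^2$. ∎

### A.2 Localization

Call time $t$ *localized* if, for every $1\le h\le\mathcal I$,
$$\frac1h\sum_{i<h}\|e_{t+i}\|^2\le\iota\omega r^2\qquad\text{and}\qquad\frac1h\sum_{i<h}\|x_{t+i}-x_t\|^2\le R^2.$$

**Lemma A.2.** *A uniformly random $t<T$ is localized with probability $1-O(1/\iota)$.*

**Proof.** If $\omega=0$, the first condition always holds. Otherwise, scan from left to right and cover the times that violate it by disjoint intervals on which the average of $\|e_i\|^2$ exceeds $\iota\omega r^2$. Their total length is at most $\sum_{i<N}\|e_i\|^2/(\iota\omega r^2)$. By Lemma A.1, its expectation is $O(T/\iota)$.

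By (1), Cauchy–Schwarz and Doob's inequality,
$$\mathbb E\max_{i\le\mathcal I}\|y_{t+i}-y_t\|^2\le2\eta^2\mathcal I\sum_{i<\mathcal I}\mathbb E\|\nabla f(x_{t+i})\|^2+8\eta^2\mathcal I\chi^2.$$
The average over $t<T$ is $O(\iota^2L\eta r^2/\gamma_0^2)=O(R^2/\iota)$. Thus $\max_i\|y_{t+i}-y_t\|\le R/2$ with probability $1-O(1/\iota)$.

Finally, $x=y+\eta e$ and $\eta^2\iota\omega r^2\le\iota\eta r^2/L\le R^2/\iota^2$. So this event and the first condition together imply the second. ∎

### A.3 Coupling Sequences

**Lemma A.3.** *Condition on a history up to time $t$ with $\lambda_{\min}(\nabla^2f(x_t))\le-\gamma_0$. Then $t$ is localized with conditional probability at most $0.6$.*

**Proof.** Relabel this time as $0$. Let $H=\nabla^2f(x_0)$, and let $v$ be a unit eigenvector for its least eigenvalue $-\gamma$. Define
$$A=I-\eta H,\qquad a=\|A\|=1+\eta\gamma,\qquad K=\Big\lceil\frac\iota{\eta\gamma}\Big\rceil\le\mathcal I,\qquad s^2=\frac{\eta r^2}{\gamma d}.$$
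Then $\eta\gamma K\le2\iota$ and $a^K\ge e^{\iota/2}$.

Run a second, primed copy from the same $(x_0,e_0)$. It uses the same samples and compressor randomness, and the perturbations $\xi_t'=\xi_t-2\langle v,\xi_t\rangle v$. The copies have the same law. It therefore suffices to show that both are localized with probability at most $0.2$.

Hats denote unprimed minus primed quantities. Write $\nabla f(x_t)-\nabla f(x_t')=(H+\delta_t)\hat x_t$, where
$$\|\delta_t\|\le\tfrac\rho2\big(\|x_t-x_0\|+\|x_t'-x_0\|\big).$$
For a sequence $w$, put $(\mathcal Aw)_t=\eta\sum_{i<t}A^{t-1-i}w_i$. Unrolling (1) gives
$$\hat x+\mathcal A\hat\xi=\eta\hat e-\mathcal A(\eta H\hat e)-\mathcal A(\delta\hat x)-\mathcal A\hat\zeta.\tag{4}$$

We use the norm $\|w\|_*^2=\frac1K\sum_{t<K}a^{-2t}\|w_t\|^2$. Let $\tau$ be the first $t<K$ with $\frac1K\sum_{i\le t}a^{-2i}\|\hat x_i\|^2>400s^2$, or $K$ if there is none. Write $w_t^\circ=w_t\mathbf 1[t\le\tau]$. The event $\{t<\tau\}$ is determined before step $t$.

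*Stochastic noise.* Put $V=\frac1K\sum_{t<K}a^{-2t}\,\mathbb E\big[\|\hat\zeta_t\|^2\mathbf 1[t<\tau]\big]$. Under Assumption C, $V\le400\ell^2s^2$. Without it, $KV\le4\sigma^2/(\eta\gamma)$ and $\sigma^2\le r^2/(\iota d)$. In both cases $\eta^2KV=O(s^2/\iota)$. The stopped martingale differences are orthogonal, so
$$\mathbb E\|(\mathcal A\hat\zeta)^\circ\|_*^2\le\eta^2KV=O(s^2/\iota).$$

*Quadratic approximation.* If both copies are localized, Cauchy–Schwarz gives
$$\|(\mathcal A(\delta\hat x))^\circ\|_*\le\eta K\cdot\rho R\cdot20s=O(s/\sqrt\iota).$$

*Compression.* Fix an eigendirection of $H$ with eigenvalue $\lambda$. After weighting by $a^{-t}$, the map $w\mapsto\mathcal A(Hw)$ is a causal convolution. Its kernel has $\ell_1$ norm at most
$$\eta|\lambda|\sum_{j<K}\Big(\frac{1-\eta\lambda}a\Big)^j.$$
This is at most $1$ for $\lambda\ge0$ and at most $2\iota$ for $\lambda<0$. Young's convolution inequality gives $\|(\mathcal A(\eta H\hat e))^\circ\|_*\le2\iota\|\eta\hat e^\circ\|_*$.

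For a general compressor, localization of both copies implies
$$\|\eta\hat e\|_*^2\le4\eta^2\iota\omega r^2=4\iota\,\eta\omega\gamma d\,s^2\le4s^2/\iota^6.$$

For a linear compressor, $\hat e_{t+1}=\hat G_t-\mathcal C(\hat G_t)$ and $\hat e_0=0$. Apply the one-step buffer estimate from Lemma A.1 to this recursion, multiply by $a^{-2t-2}\mathbf 1[t<\tau]$, and sum. This gives
$$\mathbb E\|\eta\hat e^\circ\|_*^2\le\frac{2\eta^2}\mu\Big(\frac{1200L^2s^2}\mu+V+\frac{4r^2}d\Big)=O(s^2/\iota^7),$$
where we used $\eta\gamma\le\eta L\le\mu/\iota^7$ and $K\mu\ge\iota^8$.

Now apply Markov's inequality to the expectation bounds and use (4). Outside an event of probability $O(\iota^{-1/2})$, localization of both copies implies
$$\|(\hat x+\mathcal A\hat\xi)^\circ\|_*=O(s\iota^{-1/4})\le s/100.\tag{5}$$

*The perturbation.* We have $a^{-t}(\mathcal A\hat\xi)_t=m_tv$, where $m_t$ is a Gaussian martingale with variance $4s^2(1-a^{-2t})/(2+\eta\gamma)$. Let $t_1=\lceil K/2\rceil$. Markov's inequality, the bound on the Gaussian density and Doob's inequality give, respectively,
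$$\Pr[\|\mathcal A\hat\xi\|_*>10s]\le0.02,\qquad\Pr\Big[|m_{t_1}|<\frac s{10}\Big]\le0.08,\qquad\Pr\Big[\max_{t\ge t_1}|m_t-m_{t_1}|>\frac s{20}\Big]\le800e^{-\iota/2}.$$

All the exceptional events together have probability at most $0.2$. Suppose none occurs and both copies are localized. By (5), $\|\hat x^\circ\|_*<20s$, so $\tau=K$.

Restrict the sum defining $\|\cdot\|_*$ to $t_1\le t<K$, which leaves at least $K/4$ terms. The restricted norm of $\hat x$ is at least $s/40-s/100>s/100$. By localization, it is at most $2Re^{-\iota/4}$. Since $R^2/s^2\le\iota^6dL^2/(\rho\varepsilon)$, these bounds contradict each other for large $C_1$. ∎

**Proof of Theorem 3.1.** Choose $t<T$ uniformly. By Lemma A.1, $\|\nabla f(x_t)\|>\varepsilon$ with probability $O(\iota^{-6})$. By Lemmas A.2 and A.3, $\lambda_{\min}(\nabla^2f(x_t))<-\gamma_0$ with probability at most $O(1/\iota)/0.4$. The sum is below $0.01$ for large $C_1$. ∎

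## Appendix B. Trapping TopK

We prove Theorem 3.2, leaving resets to the end. Here $O(\cdot)$ hides only absolute constants that do not depend on $C_0$. A coordinate *fires* when TopK selects it, which sets its buffer entry to zero.

### B.1 Parameters

Put
$$u=\frac{\Lambda\chi}{\sqrt k},\qquad M=\Lambda^3u,\qquad p=\Lambda^{-6},\qquad q=\Lambda^{-10}\frac{\sigma^2}{\chi^2}.$$
Let $m=2^J$ be the largest power of two with $S:=M\sqrt m\le\sigma\Lambda^{-7}$. Define
$$n=7J+2,\qquad M_t=M-2tu\quad(0\le t\le n),$$
$$Y=\frac{q\eta S}\Lambda,\qquad\beta=\frac{\Lambda\chi}{Y\sqrt d},\qquad W=\Big\lfloor\frac1{\eta\Lambda^2}\Big\rfloor,\qquad D=\Lambda^2+2.$$

Condition (2) implies $\Lambda^{46}(\chi/\sigma)^5\le\sqrt d$, and hence $k\ge d^{1/4}\ge\Lambda^{23}\chi^2/\sigma^2$. Direct substitution now gives
$$2\le m\le\frac k{\Lambda^{22}},\quad n+1\le\frac\Lambda8,\quad qW\ge\Lambda^{10},\quad Y\ge\frac{\Lambda^4\chi}{\sqrt d},\quad\beta\le\Lambda^{-3},\quad\beta Y\le\frac u\Lambda.\tag{6}$$
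The starting point satisfies $|\langle v,x_0\rangle|\le Y/2$.

### B.2 The Construction

**Special coordinates.** There is one *sensor*, there are two *balancers*, and there are several disjoint *groups*. A group $Q$ has a critical time $t_Q$, a period $P_Q$ and a signed weight $\nu_Q$. It consists of $|\nu_Q|$ coordinates.

The first three groups have period $3$, weight $1$, and critical times $0$, $1$ and $5$. For each $0\le j<J$, add six more:

| $t_Q-(7j+2)$ | $0$ | $6$ | $2$ | $12$ | $4$ | $10$ |
|---|---|---|---|---|---|---|
| $P_Q$ | $2$ | $2$ | $5$ | $5$ | $3$ | $3$ |
| $\nu_Q$ | $2^j$ | $-2^j$ | $-2^j$ | $2^j$ | $-2^j$ | $2^j$ |

Discard those with $t_Q>n$, and call the remaining groups *gates*. The last group is the *actuator*, with critical time $n$, weight $m$ and infinite period.

All critical times are distinct, because the six offsets are distinct modulo $7$ and no entry of the table produces $0$, $1$, $5$ or $n$. There are at most $7m\le k/2$ special coordinates.

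**Two schedules.** For $b\in\{-1,1\}$, *schedule $b$* prescribes the following firings at steps $0,\dots,n$.

- Before its critical time, a gate fires at the steps congruent to $t_Q+1$ modulo $P_Q+1$. The actuator does not fire before its critical time.
- From its critical time on, a group fires at $t_Q,t_Q+P_Q,\dots$ if $b\nu_Q>0$. Otherwise, each of these firings comes one step later.
- The balancers fire at every step. The sensor fires at every step $t\ge1$, and it fires at step $0$ exactly when $b=-1$.

**Lemma B.1.** *The number $N_t$ of special coordinates scheduled at step $t$ does not depend on $b$.*

**Proof.** Let $V_t$ be the sum of $\nu_Q$ over groups with $t\in\{t_Q,t_Q+P_Q,\dots\}$, and put $V_{-1}=0$. We compute the generating function of $V_t$ up to degree $n$. The first three groups contribute
$$\frac{1+X+X^5}{1-X^3}=\frac1{1-X}-X^2.$$
The six groups with index $j$ contribute $2^jX^{7j+2}$ times
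$$\frac{1-X^6}{1-X^2}-\frac{X^2-X^{12}}{1-X^5}-\frac{X^4-X^{10}}{1-X^3}=1-2X^7.$$
The sum over $j$ telescopes to $X^2-mX^n$, and the actuator contributes $mX^n$. Therefore $V_t=1$ for $0\le t\le n$.

Group $Q$ has $(|\nu_Q|+b\nu_Q)/2$ early coordinates and $(|\nu_Q|-b\nu_Q)/2$ late ones. The number of group coordinates firing at step $t$ is thus $\frac b2(V_t-V_{t-1})$ plus a quantity independent of $b$. This term vanishes for $t\ge1$. At $t=0$, its dependence on $b$ is cancelled by the sensor's contribution $(1-b)/2$. ∎

**Ordinary coordinates.** All other coordinates are *ordinary*. Among them choose disjoint sets $F_0,\dots,F_n$ of *fillers*, with $|F_t|=k-N_t$. They fit because $k\le d/\Lambda^2$. Extend both schedules by firing $F_t$ at step $t$. Each schedule now fires exactly $k$ coordinates at every step.

**The direction.** The unit vector $v$ equals $1/\sqrt{2m}$ on the actuator, $\beta$ on the sensor, $\sqrt{1/4-\beta^2/2}$ on each balancer, and zero elsewhere. Thus $\|v\|_1=O(\sqrt m)$.

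**The noise.** Draw a uniform sign $s$ and an independent type: *drift*, *burst* or *refund*, with probabilities $1-p-q$, $q$ and $p$. Form the vector $a+sc$ from the table below, where unlisted entries are zero. For a gate, $j_Q\in\{1,\dots,P_Q+1\}$ is congruent to $P_Q-t_Q$ modulo $P_Q+1$.

| Coordinates | $a_{\rm drift}$ | $a_{\rm burst}$ | $c$ |
|---|---|---|---|
| Gate $Q$ | $M_{t_Q}/P_Q$ | $j_QM_{t_Q}/P_Q$ | $0$ |
| Actuator | $\frac{2n+1}{n(n+1)}M_n$ | $-\frac n{n+1}M_n$ | $0$ |
| Sensor | $0$ | $M_0$ | $0$ in a burst, otherwise $\sigma/4$ |
| Balancers | $0$ | $0$ | $\sigma/4$ and $-\sigma/4$ |
| Fillers $F_t$ | $0$ | $0$ | $M_t+u$ in a burst, otherwise $0$ |

Set $a_{\rm refund}=-\big((1-p-q)a_{\rm drift}+qa_{\rm burst}\big)/p$, which makes $a+sc$ centered. Obtain $\zeta$ by adding to both balancers the same number, chosen so that $\langle v,\zeta\rangle=0$. This correction is linear in $a+sc$, so $\zeta$ is centered. The correction has size $O(S/p+\beta\sigma)=O(\sigma/\Lambda)$.

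The groups contribute $O(S^2/p)$ to the variance, and the fillers contribute $O(q\Lambda kM^2)$. Hence
$$\mathbb E\|\zeta\|^2\le\tfrac3{16}\sigma^2+O(\sigma^2/\Lambda)\le\sigma^2,\qquad\|\zeta\|\le\sigma+2M\sqrt{(n+1)k}\le\Lambda^5\chi.$$

We will use the following lower bounds on the noise. On the balancers, $|\zeta_i|\ge\sigma/5$ always. Outside bursts, $|\zeta_i|\ge\sigma/5$ on the sensor and $|\zeta_i|\ge\Lambda^2u$ on every group.

### B.3 A High-Probability Event

A burst is *clean* if every other step within distance $D$ is a drift step. Otherwise it is *dirty*.

**Lemma B.2.** *With probability at least $1-1/(dT)$, every interval $I$ of steps in $[0,T+D]$ has these properties.*

1. *If $w$ is $v$ or a coordinate vector, then $\big|\sum_{t\in I}\langle w,\xi_t\rangle\big|\le r\sqrt{\Lambda|I|/d}$. This is at most $u/10$ when $|I|\le10d/k$.*
2. *There are at most $2q|I|+\Lambda$ bursts in $I$. If $|I|=W$, there are at least $qW/2$.*
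3. *If $|I|\le2W$, there are $O(qW\Lambda^{-4})$ dirty bursts in $I$.*

**Proof.** Property 1 is a Gaussian tail bound. A sum $Z$ of independent indicators satisfies $\Pr[Z>2\mathbb EZ+\Lambda]\le e^{-\Lambda}$ and $\Pr[Z<\mathbb EZ/2]\le e^{-\mathbb EZ/8}$. This gives property 2.

A step is a dirty burst with probability at most $2Dq(p+q)=O(q\Lambda^{-4})$. These events are independent within each residue class modulo $2D+1$. Applying the upper tail bound to every class gives a total of $O(qW\Lambda^{-4}+\Lambda^3)$, and (6) gives property 3.

Each bound fails with probability $e^{-\Omega(\Lambda)}$, and there are $(dT)^{O(1)}$ of them. ∎

We assume this event from now on. The rest of the proof is deterministic.

### B.4 Bounding the Buffer

**Lemma B.3.** *Let $B_t\le2\Lambda$ be the number of bursts in $[t-\Lambda^2,t]$. Every ordinary coordinate satisfies $|G_{t,i}|\le u/5+2MB_t$. The same bound holds for $\|e_{t+1}\|_\infty$.*

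**Proof.** The gradient vanishes on ordinary coordinates, and at least $k/2$ of them fire at every step. In particular, the second claim follows from the first. In an interval of length $h$, the number of pairs consisting of a filler and a burst is at most
$$(n+1)k(2qh+\Lambda)\le k(h+\Lambda^2)/8.\tag{7}$$

Let $h_0=\lceil8d/k\rceil$. We first find $t_0\in[t-h_0,t]$ with $\|e_{t_0}\|_\infty\le u/10$. If $t\le h_0$, take $t_0=0$. Otherwise consider the $h_0$ steps before $t$, and call a firing of an ordinary coordinate *heavy* if its absolute value exceeds $u/10$.

By Lemma B.2(1), a heavy firing is either that coordinate's first in the interval, or the coordinate has received a burst since its previous firing. There are therefore at most $d+k(h_0+\Lambda^2)/8<kh_0/2$ heavy firings. So some firing of an ordinary coordinate is not heavy. Every entry left in the buffer after that step has absolute value at most $u/10$, which gives $t_0$.

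From $t_0$ to $t$, every ordinary entry of $G$ is within $u/5$ of the sum of the burst values it has received since the later of $t_0$ and its last firing. Call a coordinate *loaded* if that sum is nonzero. A nonzero sum has absolute value at least $M/2$, so loaded coordinates outrank all other ordinary coordinates. At each step, either all loaded coordinates fire or at least $k/2$ do.

Let $t_1\in[t_0,t]$ be the last time at which no coordinate is loaded before the step's noise is added, and put $h=t-t_1$. At least $kh/2$ loaded firings occur in $[t_1,t-1]$, and each accounts for a different pair in (7). Hence $h\le\Lambda^2/3$. Only bursts in $[t_1,t]$ contribute to the sums at time $t$, and each contributes at most $2M$. ∎

Let $z_t=\langle v,y_t\rangle$. Let $\tau$ be the first $t\le T$ with $|z_t|>Y$, or $T+1$ if there is none. For $t<\tau$, Lemma B.3 gives
$$|\langle v,e_t\rangle|=O(\Lambda S),\qquad|\langle v,x_t\rangle|=O(\eta\Lambda S)\le\eta\sigma.\tag{8}$$
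Before $\tau$, we therefore have $\nabla f(x_t)=-\langle v,x_t\rangle v$, and (3) holds with $\gamma=1$. The gradient is zero on gates and has size $O(\eta\Lambda M)\le u/\Lambda^2$ on each actuator coordinate.

Moreover, $|G_{t,i}|\ge\sigma/6$ on the balancers, and on the sensor outside bursts. Any special coordinate that outranks all ordinary coordinates fires, because there are at most $k/2$ special coordinates.

Say that the buffer is *at rest* if it vanishes on the special coordinates and has $\ell_\infty$ norm at most $u/5$.

**Lemma B.4.** *If $t<\tau$ and there is no burst in $[t-D,t-1]$, then $e_t$ is at rest.*

**Proof.** The case $t=0$ is immediate. Otherwise, Lemma B.3 bounds $\|e_{t-1}\|_\infty$, $\|e_t\|_\infty$ and the ordinary entries of $G_{t-1}$ by $u/5$. By the lower bounds on the noise, every special entry of $G_{t-1}$ has absolute value at least $\Lambda^2u-u$. So all special coordinates fire at step $t-1$. ∎

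### B.5 The Effect of a Clean Burst

**Lemma B.5.** *Suppose a clean burst occurs at time $t_0<\tau$. Until time $\tau$, steps $t_0,\dots,t_0+n$ follow one of the two schedules $b$, and $\langle v,e_t\rangle=0$ for $t_0+n+2\le t\le t_0+D$. If $|z_{t_0}|\ge Y/2$, then $b=\operatorname{sign}z_{t_0}$. If $t_0+n+1<\tau$, then*
$$\sum_{t=t_0}^{t_0+n+1}\langle v,e_t\rangle=-\frac{bS}{\sqrt8}+O(S/\Lambda).$$

**Proof.** Relabel $t_0$ as $0$. The buffer is at rest by Lemma B.4.

Define the *nominal value* of a coordinate as the sum of its entries of $\zeta$ from the burst on, restarted after each scheduled firing. Suppose the schedule has been followed so far. Then all group and ordinary entries of $G_t$ are within $u/3$ of their nominal values. Indeed, the initial buffer contributes at most $u/5$, the perturbations at most $u/10$, and the gradients at most $u/\Lambda$. The same bound holds for the sensor at step $0$, since $\beta|z_0|\le u/\Lambda$.

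At step $t\le n$, call a coordinate *high*, *critical* or *low* if its nominal absolute value is, respectively, at least $M_t+u$, equal to $M_t$, or at most $M_t-u$. Every coordinate belongs to one of these classes:

- Fillers in $F_t$ are high. All other ordinary coordinates are low.
- The balancers are high, and so is the sensor for $t\ge1$. Their actual absolute values are at least $\sigma/6$.
- A gate has nominal value $jM_{t_Q}/P_Q$ for some $1\le j\le P_Q+1$. It is low if $j<P_Q$ and high if $j=P_Q+1$. If $j=P_Q$, it is low before $t_Q$, critical at $t_Q$, and high afterwards. The choice of $j_Q$ ensures $j=P_Q$ at time $t_Q$.
- The actuator has nominal value $a_t=M_n\big(-\frac n{n+1}+\frac{(2n+1)t}{n(n+1)}\big)$. It is low for $t<n$, because $|a_t|\le\frac n{n+1}M_n$. It is critical at $t=n$.

The actual absolute values respect the order of these classes.

At step $0$, there are $k-1$ high coordinates and two critical ones: the sensor and the first gate. The winner of the last slot determines $b$. Their values are $M_0-\beta z_0$ and $M_0$, each up to an error of at most $r\sqrt{\Lambda/d}$. Since $\beta Y/2>2r\sqrt{\Lambda/d}$, the gate wins if $z_0\ge Y/2$ and the sensor wins if $z_0\le-Y/2$. This proves the claim about the sign.

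For $t\ge1$, the critical class is empty or consists of one group. The schedule fires all high coordinates, no low ones, and either all or none of the critical group. By Lemma B.1 and the choice of fillers, this set has exactly $k$ elements. It is therefore the set selected by TopK, and induction shows that the schedule is followed.

At steps $n+1,\dots,D$, the ordinary entries have absolute value at most $u/3$, and the special entries have absolute value at least $\Lambda^2u-u$. So all special coordinates fire at each of these steps.

Finally, $\sum_{t<n}a_t=-M_n/2$. The actuator fires at step $n$ if $b=1$. If $b=-1$, it holds the nominal value $M_n$ for one more step. Each of its coordinates thus contributes $-bM_n/2+O(\Lambda u)$ to $\sum_te_t$. The sensor contributes $O(\beta M)$ to $\sum_t\langle v,e_t\rangle$, and the balancers contribute nothing. Multiplying the actuator's contribution by $m/\sqrt{2m}$ gives the formula. ∎

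### B.6 Proof of Theorem 3.2

Let $U=qW\eta^2S$, so that $U\le Y/\Lambda$ and $\eta WY=U/\Lambda$. Sum (3) over an interval $I=[t_1,t_2)\subseteq[0,\tau)$ of length at most $W$. The terms $\eta z_t$ contribute at most $U/\Lambda$. By Lemma B.2(1) and (6), so does the perturbation.

By Lemma B.4, $\langle v,e_t\rangle$ can be nonzero only in the $D$ steps after a burst. By (8) and Lemma B.2(3), dirty bursts contribute at most
$$O(qW\Lambda^{-4})\cdot D\cdot O(\eta^2\Lambda S)=O(U/\Lambda).$$
Call a clean burst at $t_0$ *complete* if $[t_0,t_0+n+1]\subseteq I$. At most two other clean bursts contribute, and they obey the same bound. Lemma B.5 gives
$$z_{t_2}-z_{t_1}=-\frac{\eta^2S}{\sqrt8}\sum_{\text{complete bursts}}b+O(U/\Lambda).\tag{9}$$
In particular, $|z_{t_2}-z_{t_1}|=O(U)\le Y/4$.

Suppose $\tau\le T$. We treat the case $z_\tau>Y$, as the other is symmetric. Since $|z_0|\le Y/2$, we have $\tau>W$. Throughout $[\tau-W,\tau)$, we have $z_t\ge3Y/4$, so every complete burst in this interval has $b=1$. By Lemma B.2, there are at least $qW/4$ of them.

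Then (9) gives $z_\tau<z_{\tau-W}\le Y$, a contradiction. Hence $\tau=T+1$, and (8) proves the theorem without resets.

**Resets.** A reset leaves $y_t$ unchanged. Lemma B.3 still holds: if there is a reset in $[t-h_0,t]$, take the last one as $t_0$. Lemma B.4 is unaffected.

Declare a burst dirty also when it lies within $D$ steps of a reset. Each reset changes the status of at most two clean bursts. Resets are at least $\Lambda^4/q$ steps apart, so Lemma B.2(3) remains valid, and the argument above applies unchanged. ∎

## Appendix C. General Compressors and the Corollaries

### C.1 Proof of Theorem 3.5

Let $\Pi$ be the projection onto the first two coordinates, and let
$$K=\begin{pmatrix}-4&3\\-9&7\end{pmatrix}$$
act on them. Note that $\|K\|\le13$. Define $G-\mathcal C(G)$ to be the projection of $(I-\eta K)\Pi G$ onto the centered ball of radius $\sqrt{1-\mu}\,\|G\|$.

This is a $\mu$-compressor by construction. Projection onto a ball is $1$-Lipschitz in both the point and the radius. So $\mathcal C$ has Lipschitz constant at most $3+13\eta\le4$.

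Consider the linear process obtained by omitting the projection and replacing $f$ by $-x_1^2/2$. In this process $(I-\Pi)G_t=(I-\Pi)\xi_t$. The vector $w_t=(x_{t,1},\eta\Pi G_t)\in\mathbb R^3$ satisfies $w_0=(0,\eta\Pi\xi_0)$ and
$$w_{t+1}=(I+\eta A+\eta^2A')w_t+(0,\eta\Pi\xi_{t+1}),\qquad A=\begin{pmatrix}0&4&-3\\-1&4&-3\\0&9&-7\end{pmatrix},$$
for a fixed matrix $A'$.

The characteristic polynomial of $A$ is $(X+1)^3$. Hence $A^\top P+PA=-I$ for some fixed $P\succ0$. For small $\eta$, the iteration matrix contracts the norm induced by $P$ by a factor $1-\Omega(\eta)$. Thus $w_t$ is a centered Gaussian vector with $\mathbb E\|w_t\|^2=O(\eta r^2/d)$.

Put $\lambda=c(1-\mu)d\eta/(\mu+\eta)\le cd$. For each $t$, with probability at least $1-7e^{-\lambda}$,
$$\|w_t\|^2=O(\lambda\eta r^2/d)\qquad\text{and}\qquad\|(I-\Pi)\xi_t\|^2\ge r^2/4.$$
For small $c$, these bounds imply $|x_{t,1}|\le1$ and $(\mu+27\eta)\|\Pi G_t\|^2\le(1-\mu)r^2/4$. Consequently,
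$$\|(I-\eta K)\Pi G_t\|^2\le(1+27\eta)\|\Pi G_t\|^2\le(1-\mu)\|G_t\|^2.$$
If the bounds hold for all $t\le T$, the projection is never active and the iterates stay in the quadratic region. Algorithm 1 then coincides with the linear process. A union bound finishes the proof. ∎

### C.2 Small Step Sizes

**Lemma C.1.** *Let $\varepsilon\le1/2$, $\eta r^2\le1$ and $T\le1/(200\eta\varepsilon^2)$. Run Algorithm 1 from the origin on $f(x)=\sin(2\varepsilon x_1)$, with exact gradients and TopK for any $1\le k\le d$. With probability at least $0.9$, $\|\nabla f(x_t)\|>\varepsilon$ for all $t\le T$.*

**Proof.** In (1), the gradients move $y_{t,1}$ by at most $2\varepsilon\eta T\le1/(100\varepsilon)$. By Doob's inequality, the perturbations move it by more than $1/(4\varepsilon)$ with probability at most $16\varepsilon^2\eta T\le0.08$.

Under TopK, $x_{t,1}=y_{s,1}$ for the last $s\le t$ with $e_{s,1}=0$. So, outside this event, $|x_{t,1}|\le1/(2\varepsilon)$ for all $t\le T$. The gradient there has norm at least $2\varepsilon\cos1>\varepsilon$. ∎

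### C.3 Proofs of the Corollaries

**Corollary 3.3.** The claim for RandomK is Theorem 3.1. For $T=\lceil\exp(\varepsilon^{-1/50})\rceil$, we have $\Lambda^{23}=O(\varepsilon^{-23/50})$, while $\eta\sqrt d=\tilde\Theta(\varepsilon^{-1/2})$ and $\chi=\tilde O(1)$. Hence (2) holds, and Theorem 3.2 applies. ∎

**Corollary 3.4.** Take $T=\lceil\sqrt d/\varepsilon^2\rceil$, so that $\Lambda=O(\log(1/\varepsilon))$. If $\eta\ge\Lambda^{23}\chi^3/\sqrt d$, Theorem 3.2 applies.

Otherwise, $\chi^2\le\varepsilon/\eta$ gives $\eta^{5/2}\le\Lambda^{23}\varepsilon^{3/2}/\sqrt d$, and so $\eta\le d^{-1/5}$. If $r=\tilde O(1)$, we have $\eta=\tilde O(1/\sqrt d)$ directly. Lemma C.1 gives both bounds. ∎

**Corollary 3.6.** If $\eta\ge\frac{C\mu\log(dT)}{(1-\mu)d}$, then $\frac{(1-\mu)d\eta}{\mu+\eta}\ge\frac C2\log(dT)$. For large $C$, Theorem 3.5 shows that, with probability at least $0.9$, every iterate has least Hessian eigenvalue $-1$.

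Otherwise, $T\le1/(200\eta\varepsilon^2)$ for small $c$. Apply Lemma C.1 with $k=d$, which is the identity compressor. ∎
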